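# On the number of hidden units needed to map a decision tree onto a one-hidden-layer neural net

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor in the exponent, how many threshold or ReLU units one hidden layer needs in the worst case to reproduce a linear tree classifier with $s$ leaves. The net may have arbitrary real weights. It must classify correctly every real input whose distances to all hyperplanes of the tree lie between $e$ and $E$. For $10^6\le E/e\le s^{O(1)}$ the answer is $s^{\Theta(\log s/\log\log s)}$. The lower bound holds for an axis-parallel tree, in a dimension that grows with $s$, and for every fixed piecewise polynomial transfer function. The upper bound comes from an explicit mapping that assigns several linear membership functions to each leaf. Its size is independent of the dimension, but its output weights are very large.

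**Keywords and phrases:** linear tree classifiers, one-hidden-layer networks, membership functions, lower bounds with unrestricted weights.

## 1 Introduction

A linear tree classifier (LTC) with $s$ leaves can be turned into a net with two hidden layers and $O(s)$ units, as Sethi [Set90] showed. Park [Par94] proposed to remove one of these layers by giving each leaf a linear membership function. Bioch, Carsouw and Potharst [BCP95] proved that in general no such functions exist. They also proved that the functions do exist on the set $S$ of points whose distances to the hyperplanes of the tree lie between two constants $e$ and $E$. The coefficients then decay geometrically with the depth. Their functions serve to initialise a net, and they list a direct mapping onto one hidden layer as an open question.

In this paper we find the cost of a direct mapping that is correct on $S$. For threshold and ReLU units, and for $10^6\le E/e\le s^{O(1)}$, it is

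$$s^{\Theta(\log s/\log\log s)}$$

hidden units in the worst case. Thus no mapping of polynomial size exists, even for axis-parallel trees and a fixed ratio $E/e$. On the other hand, neither the depth of the tree nor the dimension can make the cost exponential.

The closest recent work on trees is that of Kumar [Kum26], who studies the norm of shallow ReLU representations. He shows that the indicator of a tree has infinite norm, whereas a box can be obtained by thresholding a function of finite norm. The separations of one hidden layer from two in [ES16, SRV24] concern the approximation of a real-valued target, in [SRV24] with bounded weights. In our problem only the sign of the output counts. Its magnitude may vary without limit over the input space, and the lower bound has to allow for this. We know of no earlier superpolynomial lower bound for decision trees in this setting. Linear decision lists and maxima of linear functions have been studied on Boolean inputs in [CMMS19, DPR24]. On such inputs axis-parallel trees are easy to map, so our lower bound depends on the inputs being real.

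Section 2 gives the definitions. In section 3 we prove the lower bound, using a discrepancy estimate from [BVW07]. In section 4 we construct a mapping that meets this bound. Section 5 draws the consequences for membership functions and LVQ-networks, and explains why logistic units behave differently.

## 2 Mapping decision trees to one hidden layer

An LTC is a binary tree with an affine function $d_v$, of gradient length 1, at each internal node $v$. An input $x$ follows one branch if $d_v(x)>0$ and the other branch otherwise. Each leaf carries a class. As in [BCP95], we fix $0<e\le E$ and put

$$S=\{x:\ e\le |d_v(x)|\le E\ \text{ for all internal nodes } v\}.$$

A one-hidden-layer net with $N$ units and transfer function $\sigma$ computes

$$F(x)=c_0+\sum_{j=1}^N c_j\,\sigma(h_j(x)),$$

where the $h_j$ are affine and all coefficients are arbitrary reals. Threshold units have $\sigma(t)=1[t>0]$, and ReLU units have $\sigma(t)=\max(t,0)$.

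For two classes $\pm1$, the net *represents* the tree on $S$ if $F>0$ at the points of $S$ of class $+1$ and $F\le0$ at the other points of $S$. For more classes there is one output per class, and the output of the true class must be strictly largest.

Logarithms have base 2, $|x|$ is the Euclidean length, and $B(x,r)$ is the ball with centre $x$ and radius $r$.

## 3 Non-existence of small one-hidden-layer nets for LTCs

For $y\in\mathbb R^n$ let $T(y)=(-1)^a$, where $a$ is the largest index with $y_a>0$, and $a=0$ if there is none. This is Beigel's function ODD-MAX-BIT [Bei94], applied to the signs of $y$. Divide $x\in\mathbb R^{3n}$ into three *blocks* $x^1,x^2,x^3\in\mathbb R^n$ and put

$$f_n(x)=T(x^1)\,T(x^2)\,T(x^3).$$

This function is computed by a tree with $(n+1)^3$ leaves whose decision functions are the coordinates $x_a$.

**Theorem 1** *There is a constant $c>0$ such that the following holds for every $p$ and all $n\ge n_0(p)$. Let $E/e\ge10^6$. Suppose that $F$ represents $f_n$ on $S$ and that, almost everywhere,*

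$$F=Q_0+\sum_{j=1}^N Q_j\cdot1[h_j>0], \tag{1}$$

*with affine functions $h_j$ and polynomials $Q_j$ of degree at most $p$. Then $N\ge n^{c\log n/\log\log n}$.*

A unit whose transfer function is piecewise polynomial with $r$ breakpoints contributes at most $r$ terms to the sum in (1). The theorem therefore covers every fixed transfer function of this kind.

The idea is to order the hyperplanes of the net by weight. We look for points that lie on one hyperplane, are not cut by heavier ones, and carry a distribution under which $f_n$ is almost uncorrelated with every unit. Near these points $|F|$ must be large because of the hyperplane, and small because of the lack of correlation.

Let $m$ be an integer that is sufficiently large in terms of $p$, and put

$$k=\lceil\log^3m\rceil,\quad d=\Big\lfloor\frac{\log m}{\log k}\Big\rfloor,\quad n=k^dm^{17},\quad \nu=3n,\quad \eta=m^{-3d-1},\quad M=m^{5d}.$$

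We assume $N\le m^d$ and derive a contradiction. This suffices, because $n\le m^{18}$: for a general dimension $n'$, take $m=\lfloor n'^{1/18}\rfloor$ and fix the surplus coordinates at the end of each block at generic values in $[-E,-e]$. By scaling, and by shrinking $S$, we may take $E=2$ and $e=2\cdot10^{-6}$.

Note that $N\nu/\eta\le M$. We write $X\lesssim Y$ if $X\le M^CY$ for a constant $C$ depending only on $p$. The mean of a function $G$ over $B(x,\eta)$ is denoted by $\overline G(x)$. We shall use that the volumes of the unit balls in dimensions $\nu$ and $\nu-1$ have ratio between $1/\nu$ and $2$.

For a function $G$ on $\Omega=[-2,2]^\nu$ define

$$\|G\|=\sup_\psi\Big|\sum_x\psi(x)G(x)\Big|.$$

Here $\psi$ ranges over the finitely supported complex functions on $\Omega$ with $|\sum_x\psi(x)\exp(i\langle\xi,x\rangle)|\le1$ for all $\xi\in\mathbb R^\nu$. This is the dual form of the classical Fourier $\ell_1$-norm; see [EH26] for its use with halfspaces.

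**Lemma 1**

*(a) We have $\sup_\Omega|G|\le\|G\|$ and $\|GG'\|\le\|G\|\,\|G'\|$. The triangle inequality holds for sums and integrals.*

*(b) If $|w|=1$ and $\phi$ has absolute value and Lipschitz constant at most $A$ on $[-2\sqrt\nu,2\sqrt\nu]$, then $\|\phi(\langle w,x\rangle)\|=O(\nu A)$.*

*(c) For a polynomial $P$ of degree at most $2p+1$, each of the following is $\lesssim$ each other one: $\|P\|$; the largest absolute coefficient of $P$ in an orthonormal coordinate system; the mean of $|P|$ over a ball with radius in $[M^{-7},1]$. Here the origin of the system and the centre of the ball lie in $B(0,\nu)$.*

*(d) For such a $P$ and a hyperplane $H=\{h=0\}$, the functions $x\mapsto \mathrm{vol}(B(x,\eta))^{-1}\int_{H\cap B(x,\eta)}P$ and $\overline{P\cdot1[h>0]}$ have norm $\lesssim\|P\|$.*

**Proof** (a) Unit point masses are admissible choices of $\psi$. If $\psi$ is admissible, then so is $\psi\exp(i\langle\xi,\cdot\rangle)$, and hence so is $\psi G/\|G\|$. The triangle inequality is immediate.

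(b) Extend $\phi$ to a periodic function by reflection. By Cauchy–Schwarz and Parseval's identity for $\phi'$, its Fourier coefficients have absolute sum $O(\nu A)$.

(c) A change of coordinates changes the largest coefficient by a factor $\nu^{O(1)}$. The coefficients bound the means, and by (a) and (b) they bound $\|P\|$. In turn $\|P\|$ bounds the mean over a ball in $\Omega$.

It remains to bound the coefficients by the mean over a ball of radius $r$. Centre a cube of side $r/\nu^2$ at a uniformly random point of the concentric ball of radius $r(1-1/\nu)$. For some position, the mean of $|P|$ over the cube is at most 4 times its mean over the original ball. Now expand $P$ in products of Legendre polynomials on that cube.

(d) Let $|\nabla h|=1$. If $H$ is farther than $\eta$ from $\Omega$, the first function vanishes on $\Omega$. Otherwise, expand $P$ about the projection of $x$ on $H$. The section $H\cap B(x,\eta)$ is a ball of radius $(\eta^2-h(x)^2)_+^{1/2}$ about this point, so the first function equals

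$$\sum_{j\le 2p+1}P_j(x)\,\big(1-h(x)^2/\eta^2\big)_+^{(\nu-1+j)/2}.$$

The $P_j$ are polynomials of degree at most $2p+1$ with coefficients $\lesssim\|P\|$. Apply (a)–(c). The second function is an integral of functions of the first kind over parallel hyperplanes, and only an interval of length $O(\sqrt\nu)$ contributes. $\square$

Next we define the weights. Nearly coincident hyperplanes can carry huge coefficients that almost cancel, so we treat them together.

In (1), absorb terms with constant $h_j$ into $Q_0$, normalise $|\nabla h_j|=1$, and merge terms with the same hyperplane. Replacing $h_j$ by $-h_j$ only changes $Q_j$ and $Q_0$. Link $i$ and $j$ if one of $|h_i-h_j|$ and $|h_i+h_j|$ is less than $M^{-2}$ throughout $[-3,3]^\nu$. The connected components are called *clusters*.

In each cluster $C$ choose a member $h_C$, with hyperplane $H_C$. Choose the signs so that $|h_j-h_C|\le NM^{-2}$ on $[-3,3]^\nu$ for all $j\in C$. Put

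$$F_C=\sum_{j\in C}Q_j\,1[h_j>0],\qquad P_C=\sum_{j\in C}Q_j,\qquad \omega_C=\|\overline{F_C}\|+\|\overline{P_C}\|.$$

The *weight* $\omega_C$ is finite by Lemma 1. For $x\in\Omega$ we have

$$\overline{F_C}(x)=0\ \text{ if } h_C(x)\le-2\eta,\qquad \overline{F_C}(x)=\overline{P_C}(x)\ \text{ if }h_C(x)\ge2\eta. \tag{2}$$

The next lemma says that other clusters cannot hide the weight of $C$, however heavy they are. It is a counterpart for mean values of Shmalo's lemma [Shm26] that a Lipschitz constant bounds each kink of a ReLU net. The use of a random line was suggested by sliced Wasserstein estimates such as those in [CCO17].

**Lemma 2** *Let $z\in\Omega\cap H_C$, and let $I$ be the mean of $|F|$ over $B(z,\eta)$. Then $\omega_C\lesssim I$.*

**Proof** Take orthonormal coordinates $(t,y)\in\mathbb R\times\mathbb R^{\nu-1}$ with origin $z$ and $t=h_C$. Put $\zeta=\eta/(2\nu)$ and $r=M^{-7}$. For $j\in C$ the condition $h_j>0$ reads $t>a_j(y)$. Here $a_j$ is affine, $|\nabla a_j|\le1$, and $|a_j(y)|\le\zeta/2$ for $|y|\le\eta$.

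For an affine function $\ell(y)$ write $[\ell]=|\ell(0)|+|\nabla\ell|$. Consider the following nonzero affine functions, of which there are at most $N^2$:

$$a_i-a_j\quad(i\ne j\in C),\qquad\qquad h_l(a_j(y),y)\quad(j\in C,\ l\notin C).$$

A function $\ell$ of the second kind has $[\ell]\ge M^{-3}$. Indeed, $h_l=\ell+ch_j$ for a scalar $c$ with $\big||c|-1\big|\le|\nabla\ell|$. So $h_l$ is within $11\sqrt\nu\,[\ell]$ of $h_j$ or of $-h_j$ on $[-3,3]^\nu$, while $l$ and $j$ are not linked.

Choose $y_0$ uniformly in the ball $|y_0|\le\eta(1-1/\nu)$. Its one-dimensional marginals have density at most $\nu/\eta$. Therefore, with probability $1-O(1/M)$, all the listed functions satisfy

$$|\ell(y_0)|\ge M^{-3}[\ell]. \tag{3}$$

The cylinder $\{|t|\le\zeta,\ |y-y_0|\le r\}$ lies in $B(z,\eta)$, and the mean of $|F|$ over it has expectation $\lesssim I$. Fix $y_0$ so that (3) holds and this mean is $\lesssim I$.

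Number the members of $C$ so that $a_1(y_0)<\dots<a_J(y_0)$. By (3) this order persists for $|y-y_0|\le r$. Also by (3), no hyperplane from outside $C$ meets any of the sets

$$U_j=\{|t-a_j(y_0)|\le3r,\ |y-y_0|\le r\}.$$

Let $P_j$ be the sum of the polynomials $Q$ of the first $j$ members, with $P_0=0$. Cut the sequence $a_1(y_0),\dots,a_J(y_0)$ into *runs* at all gaps larger than $5r$.

For a run $i,\dots,j$ the union $U_i\cup\dots\cup U_j$ is convex, and on it $F-F_C$ equals a polynomial $R$. On the balls of radius $r$ about $(a_i(y_0)-2r,y_0)$ and $(a_j(y_0)+2r,y_0)$ we have $F=R+P_{i-1}$ and $F=R+P_j$ respectively. Lemma 1(c) gives

$$\|R+P_{i-1}\|\lesssim I,\qquad\|R+P_j\|\lesssim I.$$

Add the resulting bounds on $\|P_j-P_{i-1}\|$ over at most $N$ runs. This gives $\|P_j\|\lesssim I$ whenever $j$ ends a run, and then $\|R\|\lesssim I$ for every run. In particular $\|P_C\|\lesssim I$.

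For $j<J$ put $a_{j,\tau}=(1-\tau)a_j+\tau a_{j+1}$ and

$$G_j(\tau,y)=P_j(a_{j,\tau}(y),y)\,\big(a_{j+1}(y)-a_j(y)\big).$$

This polynomial has degree at most $2p+1$. The integral of $|G_j|$ over $0\le\tau\le1$, $|y-y_0|\le r$ equals the integral of $|P_j|$ over the part of the cylinder between $a_j$ and $a_{j+1}$. Either $j$ ends a run, or $P_j=F-R$ on that part. In both cases the mean of $|G_j|$ is $\lesssim I$. By Lemma 1(c), applied to the ball of radius $r$ about $(1/2,y_0)$, the coefficients of $G_j$ are $\lesssim I$.

Summation by parts gives, on the whole space,

$$F_C=P_C\,1[t>a_J]+\sum_{j<J}P_j\,\big(1[t>a_j]-1[t>a_{j+1}]\big).$$

Let $\phi$ be the indicator of a ball. The integral of the $j$-th summand against $\phi$ is

$$\int_0^1\!\!\int G_j(\tau,y)\,\phi(a_{j,\tau}(y),y)\,dy\,d\tau .$$

This remains true where $a_{j+1}<a_j$, since there both expressions change sign. Lemma 1(d) now gives $\|\overline{F_C}\|\lesssim I$. $\square$

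We turn to the geometric part of the proof, which produces the exponent. Divide the coordinates of $\mathbb R^n$ into $k^d\le m$ consecutive *windows* of length $m^{17}$. For a subspace $U$ supported in one window let

$$A(U)=\{v\in U:\ |v|\le m,\ \text{and every coordinate of } v \text{ is within } 1/10\text{ of }\{-1,0,1\}\}.$$

For a sum $V=\bigoplus V_w$ of such subspaces in different windows, let $A(V)=\sum_wA(V_w)$. Let $K(V)$ be the convex hull of $A(V)$, so that $K(V)=\sum_wK(V_w)$. This set is compact and symmetric. It contains the ball of radius $1/10$ in $V$, and it lies in $[-1.1,1.1]^n\cap B(0,m^{3/2})$.

Put $\kappa=1/(4\log m)$ and $\lambda=1-\kappa$. Then $\lambda^{2d}\ge1/2$.

**Lemma 3** *Let $0\le l\le d$, and let $V=V_1\oplus\dots\oplus V_{k^l}$ with the $V_w$ in consecutive windows. Let $b_1,b_2,\dots$ be a sequence of at most $m^l$ affine functions on $V$ such that*

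$$\max_jb_j(0)\ge1,\qquad b_j\le5/4\ \text{ on }K(V)\text{ for all }j.$$

*Then there are indices $j,w$, a subspace $U\subset V_w$ of codimension at most $lm^{12}$, and a point*

$$q=\sum_{i<w}\rho_iq_i,\qquad q_i\in A(V_i),\quad\lambda^{2l}\le\rho_i\le1, \tag{4}$$

*such that*

$$b_j\ge\max(0,b_1,\dots,b_{j-1})+\tfrac12m^{-3l}\quad\text{on }q+\lambda^{2l}K(U). \tag{5}$$

**Proof** We use induction on $l$. For $l=0$, symmetry gives $b_1\ge2-5/4$ on $K(V)$.

Let $l\ge1$. The set in (5) will be found inside $\lambda K(V)$, so we may discard the functions that are nowhere positive on $\lambda K(V)$. From any point of $\lambda K(V)$ we can move a distance $\kappa/10$ in any direction of $V$ without leaving $K(V)$. Hence the remaining functions satisfy $|\nabla b_j|\le12.5/\kappa\le m/2$.

Divide $[3/4,1)$ into $2m$ equal intervals. One of them, say $[t-\frac1{8m},t)$, contains $b_j(0)$ for at most $m^{l-1}/2$ indices $j$. Let $b_*$ be the first function with $b_*(0)\ge t$, and discard all later ones. By symmetry $b_*\ge1/4$ on $K(V)$. Put

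$$g_j=b_j-b_*,\qquad D=\max_jg_j.$$

Then $D$ is convex, $D(0)=0$, and $0\le D\le1$ on $K(V)$.

The quadratic form $\sum_j\langle\nabla g_j,v\rangle^2$ has trace at most $m^{l+2}$. So at most $m^{12}$ of its eigenvalues exceed $m^{l-10}$. Let $V'_w$ consist of the vectors of $V_w$ orthogonal to the corresponding eigenvectors, and let $V'=\bigoplus V_w'$. Then

$$\sum_j\langle\nabla g_j,v\rangle^2\le m^{l-7}\qquad(v\in K(V')). \tag{6}$$

Write $V'=W_1\oplus\dots\oplus W_k$, where each $W_i$ is the sum of $k^{l-1}$ consecutive spaces $V'_w$. Let $R_i$ be the maximum of $D$ on $\lambda K(W_1\oplus\dots\oplus W_i)$, and put $\delta=m^{-2}$.

We shall choose one space $W$ among the $W_i$, a point $q_0$ supported before it, a number $u\ge m^{-3}$ and an affine function $L$. They will have the following properties on $\Gamma=q_0+\lambda^2K(W)$:

1. $L\ge0$ on $\Gamma$, and $\max_jb_j(q_0)=L(q_0)+u$;
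2. $b_j\le L+5u/4$ on $\Gamma$ for all $j$;
3. at most $m^{l-1}$ of the $b_j$ exceed $L$ somewhere on $\Gamma$.

*Case $R_1\le\delta/4$.* Take $W=W_1$, $q_0=0$, $u=\delta$ and $L=b_*-\delta$. Properties 1 and 2 are clear. If $b_j(v)>L(v)$ for some $v\in\Gamma$, then

$$-\delta<g_j(v)=\kappa g_j(0)+\lambda g_j(v/\lambda)\le\kappa g_j(0)+\delta/4.$$

Hence $g_j(0)>-2\delta/\kappa\ge-\frac1{8m}$. Unless $b_j$ is $b_*$, this puts $b_j(0)$ in the chosen interval. So there are at most $\lfloor m^{l-1}/2\rfloor+1\le m^{l-1}$ such functions.

*Case $R_1>\delta/4$.* Put $\beta=\kappa/10$. Since $R_k\le1$ and $(1+\beta)^{k-1}>4m^2$, there is an $i<k$ with $R_{i+1}\le(1+\beta)R_i$. Write $R=R_i$. By convexity $D(q_0)=R$ for some $q_0\in\lambda A(W_1\oplus\dots\oplus W_i)$. Take

$$W=W_{i+1},\qquad u=4\beta R,\qquad L=b_*+(1-4\beta)R.$$

Then $u\ge m^{-3}$ and property 1 holds. Property 2 follows from $D\le R_{i+1}$ on $\Gamma$. For $v\in\lambda^2K(W)$, convexity gives

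$$D(v)\le\lambda D(v/\lambda)\le(1-\kappa+\beta)R.$$

If $b_j>L$ at $q_0+v$, we therefore have

$$\langle\nabla g_j,q_0\rangle=g_j(q_0+v)-g_j(v)>(\kappa-5\beta)R\ge m^{-3}.$$

Property 3 now follows from (6).

In either case, keep the functions counted in property 3, in their original order. Apply the induction hypothesis on $W$ to the functions $v\mapsto(b_j-L)(q_0+\lambda^2v)/u$. It yields $j,w,U$ and a point $q'$. Put $q=q_0+\lambda^2q'$, which has the form (4). The set $q+\lambda^{2l}K(U)$ lies in $\Gamma$, where $L$ dominates $0$ and all functions not kept. Since $u\ge m^{-3}$, we obtain (5). $\square$

The set found in Lemma 3 always contains a hard instance of $T$. To show this we use the following result of Buhrman, Vereshchagin and de Wolf.

**Discrepancy bound** ([BVW07]) *There is a constant $c_1>0$ such that for all large $g$ some distribution on pairs $(X,Y)\in\{0,1\}^g\times\{0,1\}^g$ satisfies*

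$$\big|\mathbb E\,(-1)^{\iota}\,1[X\in\mathcal A]\,1[Y\in\mathcal B]\big|\le2^{-c_1g^{1/3}}\quad\text{for all }\mathcal A,\mathcal B\subset\{0,1\}^g.$$

*Here $\iota$ is the largest $i$ with $X_i=Y_i=1$, and $\iota=0$ if there is none.*

Put

$$\varepsilon=16\cdot2^{-c_1(m-1)^{1/3}},\qquad\theta=2\cdot10^{-4},\qquad o=(-\theta,\dots,-\theta)\in\mathbb R^n.$$

Since $M=2^{O(\log^2m)}$, we have $\varepsilon M^C\to0$ for every fixed $C$.

**Lemma 4** *Let $U$ have codimension at most $m^{13}$ in the coordinate space of window $w$. Let $q$ be supported before $w$ and have the form (4), and let $1/2\le\rho\le1$. There is a finitely supported random vector $v\in q+\rho A(U)$ such that $y=o+4\theta v$ satisfies $0.6\,\theta\le|y_a|\le5.4\,\theta$ for all $a$, and*

$$\big|\mathbb E\,T(y)\exp(i\langle\xi,y\rangle)\big|\le\varepsilon\quad\text{for all }\xi.$$

**Proof** Let $\Pi$ be the orthogonal projection on $U$. The unit vectors $\mathbf e_a$ of the window satisfy $\sum_a|\mathbf e_a-\Pi\mathbf e_a|^2\le m^{13}$. Divide the window into $m$ equal consecutive parts. Choosing one index from each, we find $a_0<\dots<a_{m-1}$ with $a_j\equiv j\pmod2$ and $|\mathbf e_{a_j}-\Pi\mathbf e_{a_j}|^2\le3m^{-3}$.

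Draw $(X,Y)$ as in the discrepancy bound with $g=m-1$, and put

$$u=\mathbf e_{a_0}+\sum_{j=1}^{m-1}(X_j+Y_j-1)\mathbf e_{a_j},\qquad v=q+\rho\,\Pi u.$$

As $|\Pi u-u|\le\sqrt{3/m}\le1/10$, we have $\Pi u\in A(U)$. Every $|v_a|$ lies in $[0,0.1]\cup[0.45,1.1]$, which gives the bounds on $y_a$.

In window $w$ we have $y_a>0$ exactly when $u_a=1$, and all later coordinates of $y$ are negative. Thus $T(y)=(-1)^\iota$. Finally, $\exp(i\langle\xi,y\rangle)$ is a function of $X$ times a function of $Y$, both of modulus 1. Each factor is a linear combination of indicators with coefficients of absolute sum at most 4. $\square$

By the definition of the norm, whenever $x\in\Omega$ is an affine function of this random vector $y$,

$$|\mathbb E\,T(y)G(x)|\le\varepsilon\|G\|. \tag{7}$$

One difficulty remains. Very heavy hyperplanes may lie in the strips $|x_a|<e$, where nothing is required of the net. The last lemma lets us recognise them. Put $\alpha=\theta/40$ and

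$$Z_i=\{x:\ x^i=o,\ \ \alpha\le|x_a|\le1\text{ for all }a\text{ outside block }i\},\qquad Z=Z_1\cup Z_2\cup Z_3.$$

Each $Z_i$ is a union of boxes, one for each sign pattern. The average of the convex hulls of the three $Z_i$ contains $[-1/2,1/2]^\nu$. Hence so does the convex hull of $Z$.

**Lemma 5** *Let a hyperplane miss $Z$. Then either $Z$ lies on one side of it, or it has an equation $x_a+r(x)=0$ with $|r|\le16\alpha$ on $\Omega$ and $|\nabla r|\le5\alpha$.*

**Proof** Suppose that its equation $h$ takes both signs on $Z$. Every $Z_i$ contains $(o,o,o)$, so $h$ takes both signs on some $Z_i$. Then $h$ has opposite signs on two boxes of $Z_i$ that differ in a single coordinate $a$.

Scale $h$ to the form $x_a+r(x)$ with $r$ independent of $x_a$. On these two boxes $|r|<\alpha$. So the coefficients of $r$ outside block $i$ have absolute sum at most $2\alpha/(1-\alpha)\le2.5\alpha$. In particular $|r(o,o,o)|\le6\alpha<\theta$.

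Thus $h$ changes sign when coordinate $a$ of $(o,o,o)$ is changed to $+\theta$. Both points lie in $Z_j$, where $j\ne i$ is the other block that does not contain $a$. The same argument now bounds the coefficients outside block $j$. All coefficients of $r$ together therefore have absolute sum at most $5\alpha$, and $|r|\le\alpha+3\cdot5\alpha$ on $\Omega$. $\square$

**Proof of Theorem 1** Write $f=f_n$. Call $x$ *regular* if $\alpha/2\le|x_a|\le3/2$ for all $a$. Then $B(x,\eta)\subset S$ and $f$ is constant on this ball, so

$$f(x)\overline F(x)=\overline{|F|}(x). \tag{8}$$

Let $\omega$ be the largest weight of a cluster $C$ for which $H_C$ meets $Z$, with $\omega=0$ if there is none. Call a cluster *heavy* if its weight exceeds $\omega$, and *light* otherwise. According to the two cases of Lemma 5, a heavy cluster is either *outer* or a *wall* for a coordinate $a$.

The *home side* of an outer cluster is the side of $H_C$ that contains $Z$. For a wall, the home side at $x$ is the side on which the equation of Lemma 5 has the sign of $x_a$. We call $x$ *clear* of $C$ if it lies on the home side at distance at least $2\eta$ from $H_C$. By Lemma 5 and the remark before it:

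$(*)$ A point $x\in\Omega$ lies on the home side at distance at least $2\alpha$ if $C$ is outer and $x\in[-1/4,1/4]^\nu$, or if $C$ is a wall for $a$ and $|x_a|\ge20\alpha$.

Let $\chi(t)$ be $0$ for $t\le-e$, $1$ for $t\ge e$, and linear in between. By (2), each heavy cluster has a function $\pi_C$ that equals $\overline{F_C}$ at all regular points clear of $C$. For an outer cluster it is $0$ or $\overline{P_C}$. For a wall it is $\overline{P_C}\,\chi(x_a)$ or $\overline{P_C}\,(1-\chi(x_a))$. In all cases $\|\pi_C\|\lesssim\omega_C$. Put

$$G_0=\sum_{C\text{ light}}\overline{F_C},\qquad G=\overline{Q_0}+G_0+\sum_{C\text{ heavy}}\pi_C=G_0+P_0+\sum_{a=1}^\nu P_a\,\chi(x_a),$$

where $P_0,\dots,P_\nu$ are polynomials of degree at most $p$. Then $\|G_0\|\le N\omega$ and

$$\overline F=G+\sum_{C\text{ heavy}}(\overline{F_C}-\pi_C). \tag{9}$$

*Step 1: $\|G\|\lesssim\omega$.* Fix a coordinate $a$ and a block $i$ not containing it. Take $y$ from Lemma 4, with $q=0$, $\rho=1$ and $U$ a whole window. Let $x^\pm$ have block $i$ equal to $y$, coordinate $a$ equal to $\pm\theta$, and all other coordinates equal to $-\theta$.

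For a fixed vector $u$ with $|u|\le\theta/10$, the points $x^\pm+u$ are regular, and by $(*)$ they are clear of all heavy clusters. On each of the two families $f$ equals $T(y)$ up to a fixed sign. So (7), (8) and (9) give

$$\mathbb E\,|G(x^\pm+u)|\le\varepsilon\|G\|.$$

Average over $u$. For some value of $y$, the means of $|G|$ over both balls $B(x^\pm,\theta/10)$ are at most $2\varepsilon\|G\|$.

On these balls $G-G_0$ equals polynomials $R^\pm$, and $R^+-R^-=P_a$. By Lemma 1(c), the polynomials $R^\pm$, and hence $P_a$, have norm $\lesssim\varepsilon\|G\|+\omega$. This holds for every $a$. It then holds for $P_0$ as well, which is $R^-$ minus a sum of some of $P_1,\dots,P_\nu$.

Therefore $\|G\|\lesssim\varepsilon\|G\|+\omega$. Since $\|G\|$ is finite and $\varepsilon M^C\to0$, we get $\|G\|\lesssim\omega$. Moreover $G(o,o,o)=\overline F(o,o,o)>0$, so $\omega>0$.

*Step 2: a family of graphs.* Choose a cluster $C_*$ of weight $\omega$ and a point $z\in H_{C_*}\cap Z$. By symmetry assume $z\in Z_1$. Obtain $z^0$ from $z$ by moving each $|z_a|$ outside block 1 to the nearest point of $[20\alpha,1/4]$, keeping the signs. Define

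$$x(t,v)=z^0+t(z-z^0)+(4\theta v,0,0),\qquad0\le t\le\tfrac{41}{40},\quad v\in[-200,200]^n.$$

The first block of this point is $o+4\theta v$. Its other coordinates have the signs of those of $z$, and absolute values in $[\alpha/2,3/2]$.

Consider a heavy cluster $C$ that is not a wall for a coordinate of block 1. Its home side is the same for all points $x(t,v)$. Let $h=\pm h_C$ be positive on that side, and write

$$h(x(t,v))=h(x(0,v))-\sigma_Ct.$$

We have $x(0,v)\in[-1/4,1/4]^\nu$, so $h(x(0,v))\ge2\alpha$ by $(*)$. If $\sigma_C\le\alpha$, all points $x(t,v)$ are clear of $C$.

If $\sigma_C>\alpha$, we call $C$ an *obstacle*. Its hyperplane is then given by $t=\tau_C(v)$, where $\tau_C(v)=h(x(0,v))/\sigma_C>0$. Since $z^0$ and $z$ lie in the same box of $Z_1$, which $H_C$ misses, we have $\tau_C(0)>1$.

In each window $w$ let $V_w$ consist of the vectors $v$ with $\langle\nabla h_{C_*},(v,0,0)\rangle=0$, and let $V=\bigoplus V_w$. Then $x(1,v)\in H_{C_*}$ for $v\in V$, and we put $\tau_{C_*}\equiv1$.

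List the obstacles in order of nonincreasing weight, followed by $C_*$, as $C_1,C_2,\dots$. Put $b_j=41-40\tau_{C_j}$. Then $\max_jb_j(0)=1$, and $b_j\le41$ on $[-200,200]^n$. Consequently

$$b_j\le1+40\cdot\tfrac{1.1}{200}<\tfrac54\quad\text{on }K(V).$$

*Step 3: the contradiction.* Apply Lemma 3 with $l=d$ to obtain $j$, $U$ and $q$. The codimension of $U$ in its window is at most $1+dm^{12}\le m^{13}$. Take $v$ and $y$ from Lemma 4 with $\rho=\lambda^{2d}$, and put

$$x=x(\tau_{C_j}(v),v).$$

This is an affine function of $y$ with values in $H_{C_j}$. By (5) we have $b_j(v)>0$, so $0<\tau_{C_j}(v)<41/40$. Thus $x$ is regular, and $f(x)$ equals $T(y)$ up to a fixed sign.

The point $x$ is clear of the walls of block 1, by $(*)$ and Lemma 4. It is also clear of every $C_i$ with $i<j$, because (5) gives

$$\sigma_{C_i}\big(\tau_{C_i}(v)-\tau_{C_j}(v)\big)\ge\alpha\,m^{-3d}/80\ge2\eta.$$

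So the only terms of the sum in (9) that can be nonzero at $x$ belong to obstacles $C_i$ with $i\ge j$. Their weights are at most $\omega_{C_j}$, and so is $\omega$. By Step 1, $\overline F$ agrees at all values of $x$ with a single function of norm $\lesssim\omega_{C_j}$. Lemma 2, (8) and (7) now give

$$\omega_{C_j}\lesssim\mathbb E\,\overline{|F|}(x)=\big|\mathbb E\,T(y)\overline F(x)\big|\lesssim\varepsilon\,\omega_{C_j}.$$

Since $\omega_{C_j}\ge\omega>0$, this is impossible for large $m$. $\square$

**Remark.** A single factor $T(y)$ is the sign of $1+\sum_a(-2)^a1[y_a>0]$ and needs only $n$ units. Also, some condition on $E/e$ is necessary in Theorem 1. If $E=e$, then $S$ is a Boolean cube and each leaf of $f_n$ is recognised by one threshold unit.

## 4 A mapping of a decision tree onto one hidden layer

We now show that every tree can be mapped at the cost found in section 3. Put $\gamma=e/E$ and divide all decision functions by $E$, so that $\gamma\le|d_v|\le1$ on $S$.

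We allow several membership functions for one leaf. A *membership family of gap $\Delta\in(0,1]$* is a finite family of affine functions, each labelled with a leaf, such that at every $x\in S$:

- all functions take values in $[-2,2]$;
- every function whose label is not the leaf of $x$ lies at least $\Delta$ below the maximum of the family.

Such a family gives a net by a discretisation of its values, as in the passage from min-plus threshold functions to decision lists in [DPR24].

**Lemma 6** *A membership family with $L$ functions and gap $\Delta$ yields a net with $O(L/\Delta)$ threshold units, or $O(L/\Delta)$ ReLU units, that represents the tree on $S$.*

**Proof** Let $H$ be nondecreasing, with $H(t)=0$ for $t\le0$ and $H(t)=1$ for $t\ge\Delta/2$. One threshold unit or two ReLU units compute such a function. Put $t_i=-3+i\Delta/2$ and

$$\phi(t)=\sum_{0\le i\le10/\Delta}(L+1)^iH(t-t_i).$$

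Given $t\in[-2,2]$, choose $i$ with $t_{i+1}\le t<t_{i+2}$. Then $\phi(t)\ge(L+1)^i$. If $t'\le t-\Delta$, then $t'<t_i$ and so $\phi(t')<(L+1)^i/L$.

As the output for a class, take the sum of $\phi(\mu(x))$ over the functions $\mu$ labelled with a leaf of that class. A maximal function has the right label, and it contributes more than all wrongly labelled functions together. For two classes, subtract the two outputs. $\square$

With the functions of [BCP95], this lemma gives a size exponential in the depth of the tree. We shall first replace the tree by a much shallower one, whose nodes make a different kind of decision.

A *contest* is a finite list of options. Each option has an affine *score* of absolute value at most 1 on $S$. At an input $x$, the contest may return any option whose score is within $\tau$ of the largest; the number $\tau\le1$ is the *tolerance*. A *procedure* holds contests one after another, each chosen from the earlier outcomes. It must name the leaf of every $x\in S$, whichever permitted options are returned.

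The next lemma applies the geometric weighting of [Par94, BCP95] to such a procedure.

**Lemma 7** *A procedure that holds at most $D$ contests, each with at most $B$ options and tolerance $\tau$, yields a membership family with at most $B^D$ functions and gap $(\tau/8)^D$.*

**Proof** Form the tree of the sequences of outcomes, cut off at depth $D$. A sequence that no input can produce is ended at once and labelled arbitrarily. Put $\rho=\tau/8$. To a complete sequence with scores $g_0,g_1,\dots$ assign the function $\sum_t\rho^tg_t$, labelled with the leaf that the procedure names. Its absolute value on $S$ is at most 2.

If the label is wrong for $x$, then at some step $t<D$ another option has a score larger by more than $\tau$. Take that option and continue arbitrarily. The value at $x$ increases by at least

$$\rho^t\Big(\tau-\frac{2\rho}{1-\rho}\Big)\ge\rho^{t+1}\ge\rho^D.\qquad\square$$

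Let $s\ge16$. For the rest of this section put

$$k=\max\big(4,\lceil(\log s)^{1/3}\rceil\big),\qquad\tau=\gamma^2/(2\cdot4^k).$$

A *test* is a function $\pm d_v$. A set of tests is *active* at $x$ if one of its members is positive at $x$.

**Lemma 8** *Let $J_1,\dots,J_r$ be nonempty sets of tests, with at most $s$ members in total. Contests have tolerance $\tau$.*

*(a) If $r\le4k$, one contest with $\prod_i(|J_i|+1)$ options determines which sets are active.*

*(b) If $r\le k^{k+1}$, then $O(k)$ contests with at most $ks$ options each find the first active set, or show that there is none.*

**Proof** (a) The options are the tuples $(g_1,\dots,g_r)$ with $g_i\in J_i\cup\{0\}$, and the score is $\frac1r\sum_i g_i$. In a returned tuple, each $g_i(x)$ is within $r\tau<\gamma$ of its largest possible value. Hence $g_i$ is the zero function exactly when $J_i$ is inactive.

(b) Let $Y_i$ be the largest value at $x$ of a test in $J_1\cup\dots\cup J_i$, with $Y_0=-\infty$. By (a), applied to this union, one contest decides whether $Y_i>0$. First check that $Y_r>0$.

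We then maintain indices $a<b$ with $Y_a<0<Y_b$, starting from $0$ and $r$, until $b=a+1$. Choose $a=i_0<i_1<\dots<i_l=b$ with $l\le k$ and steps of length at most $\lceil(b-a)/k\rceil$. Put $\beta=\gamma^{1/k}/4$. Hold a contest with the options $(t,g)$, where $1\le t\le l$ and $g\in J_1\cup\dots\cup J_{i_t}$. The score of $(t,g)$ is $\beta^tg$.

The largest score is at least $\beta^k\gamma=2\tau$. So the returned option $(t,g)$ has at least half the largest score. This implies

$$Y_{i_t}>0,\qquad Y_{i_{t-1}}\le2\beta Y_b<\gamma^{1/k}Y_b.$$

Now determine the sign of $Y_{i_{t-1}}$. If it is negative, replace $(a,b)$ by $(i_{t-1},i_t)$. This happens at most $k+1$ times. If it is positive, replace $b$ by $i_{t-1}$. This happens at most $k$ times, since $Y_b$ never increases and stays in $[\gamma,1]$. $\square$

To apply Lemma 8 we cut the tree into pieces, in a way familiar from parallel tree contraction [GMT88]. Let the tree have $s'\ge2$ leaves, and let $K\ge4$. Call a node *big* if its subtree has more than $s'/K$ leaves. A big node is an *end* if it has no big child, and a *fork* if it has two. There are fewer than $K$ ends and fewer than $K$ forks.

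The other big nodes form fewer than $2K$ chains. Each of these nodes has one child that is not big, its *exit*. Cut each chain from the top into *segments*, closing a segment as soon as the subtrees at its exits have more than $s'/K$ leaves together. There are fewer than $3K$ segments, and each has at most $2s'/K$ leaves below its exits. With a segment we associate the set of tests that lead to its exits.

Contracting the chains gives the *fork tree*, whose leaves are the ends. The end that $x$ reaches in the fork tree determines a route in the original tree. If no segment on this route is active, then $x$ reaches that end in the original tree, and we continue with its subtree. Otherwise $x$ leaves the route in the first active segment. We then continue with that segment and the subtrees at its exits, replacing the last node of the segment by its exit.

In both cases what remains is a tree with at most $\max(1,2s'/K)$ leaves that sends $x$ to its true leaf. We call this a *$K$-reduction*.

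**Theorem 2** *Every LTC with $s\ge16$ leaves, in any dimension and for any $0<e\le E$, has a membership family whose size and inverse gap are at most*

$$(sE/e)^{O(\log s/\log\log s)}.$$

*It is represented on $S$ by a one-hidden-layer net with that many threshold units, and by one with that many ReLU units.*

**Proof** First consider a tree with at most $k^k$ leaves. A $k$-reduction takes one contest: apply Lemma 8(a) to all segments and to the sets $\{d_v\}$ of all forks $v$. This contest has at most $k^{4k^2}=s^{O(1)}$ options. So $O(k)$ such contests find the leaf of $x$ in this tree.

For a general tree we use $k^k$-reductions. The fork tree has fewer than $k^k$ leaves, so the route is found in $O(k)$ contests. The route has fewer than $3k^k\le k^{k+1}$ segments. By Lemma 8(b), another $O(k)$ contests complete the reduction.

After $O(1+\log s/(k\log k))$ reductions only one leaf is left. The total number of contests is

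$$D=O\big(k+\log s/\log k\big)=O(\log s/\log\log s).$$

Each has $s^{O(1)}$ options, and $1/\tau=(s/\gamma)^{O(1)}$. Apply Lemmas 7 and 6. $\square$

**Corollary 1** *Fix $C>0$ and let $10^6\le E/e\le s^C$. The worst-case number of threshold units, or of ReLU units, needed in one hidden layer to represent an LTC with at most $s$ leaves on $S$ is $s^{\Theta(\log s/\log\log s)}$.*

**Proof** Combine Theorem 2 with Theorem 1 for $n=\lfloor s^{1/3}\rfloor-1$. $\square$

**Discussion:** Both proofs have about $\log s/\log\log s$ stages. In Theorem 2, a contest multiplies the size of the net by a polynomial, and on average it shrinks the tree by a power of $\log s$. In Lemma 3, a stage multiplies the number of hyperplanes that can be handled by $m$, and it lengthens the list by a power of $\log m$.

## 5 Other initialisation methods

The same order of growth governs the membership functions themselves.

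**Corollary 2** *Under the assumptions of Corollary 1, the least ratio of size to gap among the membership families of a tree with at most $s$ leaves is $s^{\Theta(\log s/\log\log s)}$ in the worst case.*

**Proof** The upper bound is Theorem 2. The lower bound follows from Lemma 6 and Theorem 1. $\square$

Lemma 6 only needs a gap for functions of the wrong class. The lower bound therefore also applies to the LVQ-networks considered in [BCP95], since a nearest-prototype rule takes a maximum of affine functions. If polynomially many prototypes classify $f_n$ correctly on $S$, then their scores, scaled to $[-2,2]$, have a superpolynomially small gap between the classes.

Logistic units can make use of such a small gap. Regard the tree itself as a procedure, with scores $\pm d_v$ and tolerance $\gamma$. The proof of Lemma 7 then gives at most one function $\mu_\ell$ per leaf and some gap $\Delta>0$, as in [BCP95]. For $t\le0$ the logistic function $\sigma(t)$ lies between $\exp(t)/2$ and $\exp(t)$. So if $\exp(A\Delta)>2s$, the unit $\sigma(A(\mu_\ell(x)-2))$ of the true leaf outweighs all the others together.

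Thus $s$ logistic units represent the tree on $S$, with input weights exponential in the depth. The restriction on the transfer function in Theorem 1 cannot simply be dropped.

## 6 Conclusions and further research

For threshold and ReLU units, and for $10^6\le E/e\le s^{O(1)}$, removing one layer from Sethi's mapping raises the worst-case size from $O(s)$ to $s^{\Theta(\log s/\log\log s)}$. The lower bound holds for all weights. Hence no method of initialisation or training can make such a net of polynomial size agree with every tree on the whole of $S$.

Several questions remain. We have not optimised the constant $10^6$, and we do not know whether Theorem 1 holds for every fixed ratio $E/e>1$. Our bounds need not match when $E/e$ is superpolynomial in $s$. The output weights in Theorem 2 are exponential in the inverse gap, so it would be useful to know the trade-off between width and weights. Finally, Theorem 1 does not cover nets that may err on a small fraction of the inputs.
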